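# Reconstructing High-Dimensional Records from the Labels of a Private kNN Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure protocols for $k$ nearest neighbor (kNN) classification aim to tell the querier nothing but the majority label. We show that these labels can give away the entire database. Take $n$ arbitrary points of norm at most $1/2$ in $\mathbb R^d$, in two classes, and add Gaussian noise of length about $\sigma\le1/4$ to each. Suppose that each label is returned with margin $\Delta$ somewhere in the unit ball, and that $C(\sigma\Delta)^{-2}\ln n\le d\le n-2$. Then, with high probability, a querier who knows no record and inserts none recovers every stored record exactly. The attack works for every odd $k$. It uses rational queries of polynomial bit length, and its running time is $n^{O(1/(\sigma\Delta)^2)}$ times a polynomial in the size of a record. For small $\sigma$ and $\Delta$, both the exponent and the lower limit on $d$ are optimal up to constant factors in the worst case over $k$. We also treat unperturbed data in any dimension. If no two oppositely labeled pairs share a bisector, then for fixed $k$ the classifier can be approximately copied in polynomial time, given samples from any query distribution.

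## 1 Introduction

Hospitals that cannot pool their patient records may still want to run a kNN classifier on the union of those records. Secure multiparty computation makes this possible [11, 17, 18]. Shaneck, Kim and Kumar [18] set two goals that go beyond hiding the records. The query should be concealed from the other data owners, and the querier should receive the majority class without the vote counts. Their protocol also discloses the identifiers of neighbors, and they ask for that leak to be removed.

Suppose that all of this is achieved, so that each query yields a single bit. Are the records then safe? One might hope so, particularly when $k$ is large and each record casts one vote among many. It is also suggested in [18], in connection with neighbor identifiers, that leakage lessens as the dimension grows. The attacks on kNN that we know of need more than a majority label from a fixed database. They observe identifiers or distances, or they rely on insertions or deletions (see Section 6).

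We prove that the label is enough, and that high dimension helps the attacker. Our contributions, all for two classes and odd $k$, are these.

* **Exact reconstruction.** Call a record *exposed* if some direction correlates with it much more than with any other record. Under a margin condition and two nondegeneracy conditions, label queries recover all exposed records exactly, in time independent of $k$ (Theorem 3).
* **Perturbed data.** Noise of constant length exposes every record once $d$ is a large enough multiple of $\log n$. This gives the result stated in the abstract. If $Ck\sigma^{-2}\ln n\le d\le n-2$, the margin assumption can be dropped, and the exponent becomes $O(k/\sigma^2)$ (Theorem 4).
* **Copying the classifier.** For any data with distinct bisectors, label queries and unlabeled samples suffice to learn the classifier under any distribution, in time polynomial in $n^k$, the dimension, the bit length and the inverse error (Theorem 5).
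* **Matching lower bounds.** For small $\sigma$ and $\Delta$, the exponent $1/(\sigma\Delta)^2$ and the dimension $(\sigma\Delta)^{-2}\ln n$ are necessary for some $k$. For fixed $k\ge3$, so is the exponent $k/\sigma^2$ (Theorem 6).

To our knowledge, these are the first guarantees of exact reconstruction from the majority labels of an unmodified kNN database. They apply to every protocol that returns correct labels and accepts polynomially many queries of polynomial bit length.

Section 2 fixes the model. Section 3 presents the reconstruction algorithm, and Section 4 gives the two applications. Section 5 proves the lower bounds. Earlier work is discussed in Section 6 and open questions in Section 7.

## 2 Overview

### 2.1 Problem Description

Distinct records $p_1,\dots,p_n$ in the unit ball of $\mathbb R^d$ are divided among several parties. Their coordinates are multiples of $2^{-b}$. Each record is red or blue. We write $k=2m-1$ and assume that each class has at least $m$ records.

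A query is a rational point $x$. Its answer $f(x)$ is the majority color among the $k$ records nearest to $x$ in Euclidean distance, with ties in distance broken by identifier. The attacker knows the numerical parameters of the problem, but no record. Each query counts as a step of the attacker's running time. The letters $C$ and $c$ denote large and small positive absolute constants.

### 2.2 Definitions

The *score* of record $l$ is the affine function
$$z_l(x)=\langle x,p_l\rangle-\tfrac12|p_l|^2=\tfrac12\left(|x|^2-|x-p_l|^2\right),$$
so nearer records have higher scores. The *bisector* of records $i$ and $j$ is $h_{ij}=\{z_i=z_j\}$. Let $R(x)$ and $B(x)$ be the $m$-th highest red and blue scores. The answer is red if $R(x)>B(x)$ and blue if $R(x)<B(x)$.

Let $\kappa\ge1$ and $0<\Delta,\nu\le1$.

* Record $i$ is **$(\kappa,\rho)$-exposed** if there is a vector $w_i$ with $|w_i|\le\kappa$, $\langle w_i,p_i\rangle=1$, and $|\langle w_i,p_l\rangle|\le\rho$ for all $l\ne i$.
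* The classifier has **margin $\Delta$ within radius $\kappa$** if there are points $x_r,x_b$ of norm at most $\kappa$, whose inner products with all records lie in $[-1,1]$, such that $R(x_r)-B(x_r)\ge\Delta$ and $B(x_b)-R(x_b)\ge\Delta$. For points of the unit ball the condition on inner products is automatic.
* The data is **$\nu$-independent** if $|\sum_l a_lp_l|\ge\nu|a|$ for every coefficient vector $a$ with at most eight nonzero entries.

The attacker is not given $w_i$, $x_r$ or $x_b$. They need only exist.

### 2.3 A Boundary Search Primitive

We use binary search in the following standard form. The *cells* of a set of hyperplanes are the components of its complement.

**Lemma 1.** *Let $\mathcal A$ be an unknown finite set of hyperplanes with $L$-bit integer coefficients. Let $\phi$ be constant on each cell, with an oracle for its values at rational points of cells. Put $x^+=x+(\omega,\omega^2,\dots,\omega^d)$, where $\omega=2^{-\mathrm{poly}(d,L)}$ is small enough.*

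*(a) Let $x,x'$ have $L$-bit rational coordinates. Then $x^+$ lies in a cell, on the same side as $x$ of each hyperplane that misses $x$. The segment $[x^+,x'^+]$ crosses the hyperplanes one at a time.*

*(b) Suppose that a segment has rational endpoints in cells, crosses the hyperplanes one at a time, and has different values of $\phi$ at its ends. In polynomial time we can find the exact equation of a hyperplane at whose crossing $\phi$ changes, and the value on either side.*

**Proof.** (a) A nonzero affine function with rational coefficients of polynomial size has, at $(\omega,\dots,\omega^d)$, the sign of its first nonzero coefficient, counting the constant term first. For the first claim, apply this to $v\mapsto\ell(x+v)$, where $\ell$ defines a hyperplane. For the second, let $\ell_1,\ell_2$ define distinct hyperplanes that are both crossed, and put $D_a=\ell_a(x')-\ell_a(x)\ne0$. The function $v\mapsto D_2\ell_1(x+v)-D_1\ell_2(x+v)$ is nonzero, and it vanishes when the two crossings coincide.

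(b) The crossings occur at rational parameters with denominators at most some $Q=2^{\mathrm{poly}}$. Bisect, avoiding such fractions, until the interval is shorter than $Q^{-2}$. It then contains exactly one of them, which continued fractions recover. The crossing point is at distance at least $2^{-\mathrm{poly}}$ from every other hyperplane. Take a much shorter subsegment around it, translate it very slightly along each coordinate axis, and repeat the search. The $d+1$ crossing points affinely span the hyperplane. ∎

The lemma applies to $f$, with $\mathcal A$ the set of all bisectors.

### 2.4 Relation to Provable Security

A simulation proof shows that a party learns only what follows from its inputs and outputs. Our attacks use nothing else, so they are consistent with such proofs, including those of [18]. The attacker follows the protocol and merely chooses its queries. When the protocol hides the queries, the data owners cannot inspect them.

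## 3 Reconstruction Algorithm

Each flat piece of the decision boundary lies in the bisector of a red and a blue record. The attack has three steps.

1. Sample short random segments and locate the boundary on them.
2. Use linear dependencies to determine which of the resulting bisectors share a record.
3. Solve linear equations saying that two records are mirror images in their bisector.

The main difficulty is in the first step. For the pair $(i,j)$ to decide a query, exactly $m-1$ other records of each color must be nearer. When $k\gg d$, we cannot prescribe which records these are. We will instead find a balanced set by a continuity argument, while holding $i$ and $j$ at the cutoff.

### 3.1 Collect Bisectors

Set
$$T=\sqrt{2\ln(40n)},\qquad s=\frac{\Delta}{8T},\qquad M=\left\lceil\frac{Cn^4}{(s\nu)^2}\right\rceil,\qquad \beta=\frac{s\nu}{CMn^2},\qquad \eta=\frac{\beta}{16T}.$$

**Algorithm 1: Collect Bisectors**

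1. Start with $H=\emptyset$, and repeat steps 2 and 3 a total of $n^{C\kappa^2/\Delta^2}\nu^{-C}$ times.
2. Draw independent $u,u'\sim N(0,I)$. Put $x=su$ and $x'=x+\eta u'$, rounded to polynomially many bits.
3. If $f(x^+)\ne f(x'^+)$, apply Lemma 1 and add the hyperplane to $H$, marking its red side.
4. Return $H$.

#### 3.1.1 Analysis

**Theorem 1.** *Let the data be $\nu$-independent, and let the classifier have margin $\Delta$ within radius $\kappa$. Every hyperplane in $H$ is the bisector of a red and a blue record, with the red record on its marked side. With probability at least $1-2^{-n}$, the set $H$ contains $h_{ij}$ for every red $i$ and blue $j$ that are both $(\kappa,\Delta/200)$-exposed.*

**Proof.** By independence, different pairs of records have different bisectors. At a crossing found by Lemma 1 we have $R=B$, and only one pair of scores is tied. Near that point, therefore, $R=z_i$ and $B=z_j$ for a red $i$ and a blue $j$. This proves the first claim.

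Now fix exposed records $i$ and $j$, and put $\rho=\Delta/200$. We call the remaining records *others*. We bound from below the probability that one trial finds $h_{ij}$.

*Step 1: steering two scores.* Put
$$v_i=\frac{w_i-\langle w_i,p_j\rangle w_j}{1-\langle w_i,p_j\rangle\langle w_j,p_i\rangle},$$
and define $v_j$ symmetrically. Then $\langle v_i,p_i\rangle=1$, $\langle v_i,p_j\rangle=0$ and $|v_i|\le2\kappa$, and likewise for $v_j$. For each other record $l$, the numbers $\alpha_l=\langle v_i,p_l\rangle$ and $\alpha'_l=\langle v_j,p_l\rangle$ are at most $2\rho$ in absolute value. Define
$$\gamma_l=1-\alpha_l-\alpha'_l,\qquad \tau_l=(z_l-\alpha_lz_i-\alpha'_lz_j)/\gamma_l .$$
For a point $y$ and a level $t$, let $y^t=y+(t-z_i(y))v_i+(t-z_j(y))v_j$. Substitution gives
$$z_i(y^t)=z_j(y^t)=t,\qquad z_l(y^t)-t=\gamma_l\,(\tau_l(y)-t).\tag{1}$$
Thus $\tau_l(y)$ is the level at which the steered pair overtakes record $l$. If all scores at $y$ lie in $[-2,2]$, then
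$$|\tau_l(y)-z_l(y)|\le\frac{16\rho}{1-4\rho}\le\frac\Delta8.\tag{2}$$

*Step 2: a path with isolated swaps.* For $\theta\in\{0,1/M,\dots,1\}$ put
$$y_\theta=(1-\theta)x_r+\theta x_b+su.$$
We claim that the following hold together with probability at least $1/2$ over $u$.

* (E1) $|\langle u,p_l\rangle|\le T$ for all records.
* (E2) At each $y_\theta$, at most one pair of others has $|\tau_l-\tau_{l'}|\le6/M$.
* (E3) At each $y_\theta$, no pair of others has $|\tau_l-\tau_{l'}|\le2\beta$.

Event (E1) fails with probability at most $2ne^{-T^2/2}=1/20$.

A combination $\sum a_l\nabla\tau_l$ of at most four gradients involves at most six records, and gives $p_l$ the coefficient $a_l/\gamma_l$. Its norm is therefore at least $\nu|a|/2$. So each difference $\tau_l(y_\theta)-\tau_{l'}(y_\theta)$ is Gaussian with standard deviation at least $s\nu/2$. The differences for two distinct pairs have covariance matrix at least $(s\nu/2)^2I$, because their coefficient vectors have Gram matrix at least $I$.

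By union bounds, (E2) fails with probability $O(Mn^4/(Ms\nu)^2)$, and (E3) fails with probability $O(Mn^2\beta/(s\nu))$. Both are at most $1/10$ for large $C$. This proves the claim.

*Step 3: balancing the vote.* Assume (E1)–(E3). All scores on the path lie in $[-2,2]$. Let $S_\theta$ consist of the $2m-2$ others with the largest values of $\tau_l(y_\theta)$, and let $r(\theta)$ count its red members.

By (E1) and (2), $|\tau_l(y_0)-z_l(x_r)|\le\Delta/4$. At least $m-1$ red others thus have $\tau_l(y_0)\ge R(x_r)-\Delta/4$. All but at most $m-1$ blue others have $\tau_l(y_0)\le B(x_r)+\Delta/4$, which is smaller. If $r(0)\le m-2$, then $S_0$ would contain one of these blue records and omit one of these red records, which is impossible. Hence $r(0)\ge m-1$. Symmetrically, $r(1)\le m-1$.

One step along the path changes each $\tau_l$ by at most $2(1+4\rho)/((1-4\rho)M)\le3/M$. By (E2), at most one pair changes order, so $r$ changes by at most one. Consequently $r(\theta)=m-1$ for some $\theta$.

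By (E3), there is a level $t\in[-3,3]$ such that $\tau_l(y_\theta)\ge t+\beta$ on $S_\theta$, and $\tau_l(y_\theta)\le t-\beta$ for all remaining others.

*Step 4: from existence to probability.* Put $\zeta=\eta\nu/2$. Let $G$ be the set of points $x$ for which there are a level $t$ and a set $S$ of $m-1$ red and $m-1$ blue others such that

* $z_i(x)$ and $z_j(x)$ are within $\zeta$ of $t$;
* $z_l(x)\ge t+\beta/4$ on $S$, and $z_l(x)\le t-\beta/4$ for all remaining others.

By (1) and Step 3, $y_\theta^t\in G$. This point has the form $su+v$, where
$$v=(1-\theta)x_r+\theta x_b+av_i+a'v_j,\qquad |a|,|a'|\le5.$$
It stays in $G$ if $a$ and $a'$ change by at most $\zeta$, since the scores of the others then move by at most $4\rho\zeta$.

Now draw $\theta$ uniformly from its grid and $(a,a')$ uniformly from $[-6,6]^2$, independently of $u$. We obtain $\Pr[su+v\in G]\ge\zeta^2/(144M)$. Some fixed $v$ satisfies the same bound, and $|v|\le25\kappa$.

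The density of $su+v$ relative to that of $su$ has second moment $e^{|v|^2/s^2}$. The Cauchy–Schwarz inequality gives
$$\Pr[su\in G]\ \ge\ e^{-625\kappa^2/s^2}\left(\frac{\zeta^2}{144M}\right)^2=n^{-O(\kappa^2/\Delta^2)}\nu^{O(1)}.\tag{3}$$

*Step 5: crossing the bisector.* Let $x\in G$. Moving to $x'$ changes $z_i-z_j$ by a centered Gaussian with standard deviation at least $\eta\nu=2\zeta$. The sign of $z_i-z_j$ is therefore reversed with probability at least $0.15$. With probability at least $0.95$, no score moves by more than $\eta T=\beta/16$.

When both events occur, $x$ and $x'$ lie on opposite sides of $h_{ij}$. They also lie in the open convex set where $S$ scores above both $i$ and $j$ and all remaining others score below both. The same holds for $x^+$ and $x'^+$. On that set $R=z_i$ and $B=z_j$, so Lemma 1 returns $h_{ij}$.

This conclusion depends only on the signs of score differences at $x$ and $x'$. Each difference is Gaussian with standard deviation at least $s\nu$, so rounding to polynomially many bits has negligible effect compared with (3). Repetition and a union bound over the pairs finish the proof. ∎

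### 3.2 Solve for the Records

Regard $H$ as the edge set of a bipartite graph on the records. The attacker knows the hyperplanes, but not the endpoints of any edge. The normal of $h_{ij}$, directed toward its red side, is a positive multiple of $p_i-p_j$.

Any eight records are linearly independent. Hence four distinct normals are dependent exactly when their edges form a 4-cycle. The dependency is then unique up to scale, and comes from
$$(p_i-p_j)+(p_{i'}-p_{j'})-(p_i-p_{j'})-(p_{i'}-p_j)=0.\tag{4}$$
Two edges of the cycle are opposite exactly when their coefficients have the same sign. The attacker can therefore find all 4-cycles and the cyclic order of each.

**Algorithm 2: Solve for the Records**

For each 4-cycle in $H$, name its vertices $1,2,3,4$ in cyclic order and do the following.

1. For each further 4-cycle containing the edges $12$ and $23$, add its fourth vertex and its two new edges. Do the same for the edges $23$ and $34$.
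2. Give each vertex $l$ an unknown $q_l\in\mathbb R^d$. For each edge $ll'$, require $q_{l'}$ to be the reflection of $q_l$ in the hyperplane of that edge.
3. If this linear system has a unique solution, output its points. Color each by its side of an incident hyperplane.

#### 3.2.1 Analysis

**Theorem 2.** *Let the data be $\nu$-independent, and let $H$ consist of correctly marked red–blue bisectors. Algorithm 2 runs in polynomial time and outputs only true records with their true colors. It outputs all of a set $X$ of records provided that $X$ contains two records of each color, $X$ lies on no sphere or hyperplane, and $H$ contains all red–blue bisectors within $X$.*

**Proof.** We have $|H|\le n^2$, and every step is rational linear algebra. The true records solve each system, so a unique solution is correct.

Start from a 4-cycle inside $X$. The graph built in step 1 then contains all of $X$. Let $(q_l)$ be any solution, with score functions $z'_l$. For an edge $ll'$, the affine function $z'_l-z'_{l'}$ vanishes on $h_{ll'}$. It therefore equals $\lambda_{ll'}(z_l-z_{l'})$ for some real $\lambda_{ll'}$.

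The dependency (4) is unique, so the four multipliers on any 4-cycle agree. Every added cycle shares edges with the first one. Hence all multipliers have a common value $\lambda$.

Comparing linear terms gives $q_l=\lambda p_l+t$ for a fixed vector $t$. Comparing constant terms shows that $|q_l|^2-\lambda|p_l|^2$ does not depend on $l$. Neither, then, does
$$(\lambda^2-\lambda)|p_l|^2+2\lambda\langle t,p_l\rangle .$$
Since $X$ lies on no sphere or hyperplane, $\lambda^2=\lambda$ and $\lambda t=0$. If $\lambda=0$, then $t$ lies on every bisector of the graph and is equidistant from all of $X$, which is excluded. So $\lambda=1$ and $t=0$, and the solution is unique. ∎

### 3.3 The Complete Attack

Theorems 1 and 2 give our general result. It does not depend on the number of parties or on how the records are divided among them.

**Theorem 3.** *Let $k$ be odd, let the data be $\nu$-independent, and let the classifier have margin $\Delta$ within radius $\kappa$. Let $X$ be the set of $(\kappa,\Delta/200)$-exposed records. Suppose that $X$ contains two records of each color and lies on no sphere or hyperplane. Then label queries recover every record of $X$ exactly, with its color, with probability at least $1-2^{-n}$ and in time*
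$$n^{O(\kappa^2/\Delta^2)}\,\mathrm{poly}(d,b,1/\nu).$$
*No false record is ever output.*

## 4 Applications

### 4.1 Perturbed Data

We use the smoothed model of Spielman and Teng [19]. An adversary picks centers $\mu_l$ of norm at most $1/2$, and colors with at least $\max(m,2)$ records in each class. The record $p_l$ is $\mu_l+\xi_l$ rounded to $b\ge3\log_2(nd)$ bits. The $\xi_l\sim N(0,\sigma^2I/d)$ are independent, and $0<\sigma\le1/4$. The centers may be clustered, of low rank, or equal. The noise models individual variation, and it is the stored records $p_l$ that we recover.

#### 4.1.1 Analysis

**Theorem 4.** *Let $d\le n-2$. Each of the following holds with probability at least $1-1/n$ over the noise.*

*(a) Suppose that $d\ge C(\sigma\Delta)^{-2}\ln n$. For every odd $k$ for which the classifier has margin $\Delta$ within radius $1$, the attack recovers all records exactly in time $n^{O(1/(\sigma\Delta)^2)}\mathrm{poly}(d,b)$.*

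*(b) Suppose that $d\ge Ck\sigma^{-2}\ln n$. With no assumption on the margin, the attack recovers all records exactly in time $n^{O(k/\sigma^2)}\mathrm{poly}(d,b)$.*

*In both cases the attack fails with probability at most $2^{-n}$ over its own coins.*

**Proof.** (a) Put $\hat\xi_i=\xi_i/|\xi_i|$ and $\epsilon=4\sqrt{\ln n/d}$. The direction $\hat\xi_i$ is uniform and is independent of the other records. By standard tail bounds, the following hold for all $i\ne l$, except with probability $1/(3n)$:
$$\sigma/2\le|\xi_i|\le3\sigma/2,\qquad |\langle\hat\xi_i,\mu_i\rangle|\le\epsilon,\qquad |\langle\hat\xi_i,p_l\rangle|\le\epsilon.$$
All records then lie in the unit ball, and $\langle\hat\xi_i,p_i\rangle\ge\sigma/4$. The vectors $w_i=\hat\xi_i/\langle\hat\xi_i,p_i\rangle$ show that every record is $(\kappa,\rho)$-exposed, with $\kappa=4/\sigma$ and $\rho=4\epsilon/\sigma\le\Delta/200$.

If $a$ has at most eight nonzero entries, then
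$$\Big\langle\sum a_lp_l,\sum a_lw_l\Big\rangle\ge(1-7\rho)|a|^2,\qquad \Big|\sum a_lw_l\Big|\le\sqrt8\,\kappa|a|.$$
So the data is $1/(3\kappa)$-independent.

If the records lie on a sphere or hyperplane, the determinant with rows $(1,p_l,|p_l|^2)$, $l\le d+2$, vanishes. This determinant is a nonzero polynomial of degree $d+2$ in independent coordinates. Each coordinate takes any given value with probability at most $2^{-b}\sqrt d/\sigma\le d2^{-b}$. By the Schwartz–Zippel lemma, the determinant vanishes with probability at most $(d+2)d2^{-b}\le1/(3n)$. Theorem 3 now applies.

(b) Fix a set $S$ of $m$ red records, and put
$$x_r=\frac{3}{4\sigma^2}\sum_{l\in S}\xi_l.$$
Given a record $p_l$ in the unit ball, the terms with indices other than $l$ contribute to $\langle x_r,p_l\rangle$ a centered Gaussian with standard deviation at most $\sqrt{m/d}/\sigma$. For $l\in S$, the remaining term is $3/4\pm O(\sqrt{\ln n/d}/\sigma)$, except with probability $n^{-4}$.

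Thus, except with probability $1/(6n)$, we have $|x_r|\le4\sqrt m/\sigma$, and $\langle x_r,p_l\rangle$ is within $1/20$ of $3/4$ on $S$ and within $1/20$ of $0$ elsewhere. It follows that $R(x_r)\ge1/5$ and $B(x_r)\le1/20$. Construct $x_b$ in the same way. The classifier has margin $1/8$ within radius $4\sqrt m/\sigma$. Apply the proof of (a) with $\Delta=1/8$, and then Theorem 3 with this radius as $\kappa$. ∎

In particular, for constant $\sigma$ and $\Delta$, logarithmic dimension suffices even when $k$ is proportional to $n$.

### 4.2 Copying the Classifier

In low dimension some records may never affect an answer. The classifier itself can still be copied, without noise or margin.

The bisectors can cut $\mathbb R^d$ into exponentially many cells, so we cannot tabulate $f$. We count boundary crossings instead. On any one bisector, the set where the answer changes has a short description.

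#### 4.2.1 Analysis

**Theorem 5.** *Suppose that no two red–blue pairs have the same bisector. Let $D$ be any distribution on points with $L$-bit rational coordinates. From label queries and unlabeled samples of $D$, one can construct a classifier $\hat f$ such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim D}\big[\hat f(x)\ne f(x)\text{ and }R(x)\ne B(x)\big]\le\varepsilon .$$
*Constructing and evaluating $\hat f$ take time $\mathrm{poly}(n^k,d,b,L,1/\varepsilon,\log(1/\delta))$. Evaluation needs no queries.*

**Proof.** If $R(x)\ne B(x)$, then $f(x)=f(x^+)$ by Lemma 1(a). So it suffices to learn $x\mapsto f(x^+)$. Write the colors as $0$ and $1$.

Let $h=h_{ij}$ be a red–blue bisector, and let $y\in h$ lie on no different bisector. Put $\phi_h(y)=1$ if $f$ changes across $h$ at $y$, and $\phi_h(y)=0$ otherwise. By hypothesis, $(i,j)$ is the only red–blue pair tied at $y$. In particular, no third record ties with them. Hence $\phi_h(y)=1$ exactly when $m-1$ other records of each color score above $z_i(y)$.

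It follows that $\phi_h$ is constant on the cells cut out of $h$ by the at most $n-2$ hyperplanes $\{z_l=z_i\}$. It equals $1$ on at most $n^{k-1}$ of these cells. To evaluate it at a rational point of a cell, shift that point off all different bisectors by Lemma 1(a), applied inside $h$, and query both sides.

Draw a sample from $D$. For each sample point $x$, consider the segment $[0^+,x^+]$. Let $y_h(x)$ denote its crossing with $h$, if there is one.

First we find a set $H$ of red–blue bisectors such that every sample point satisfies
$$f(x^+)\equiv f(0^+)+\sum_{h\in H\text{ crossed}}\phi_h(y_h(x))\pmod 2.\tag{5}$$
Begin with $H$ empty. If (5) fails for some $x$, cut its segment just before and just after each crossing with $H$. One of the pieces that avoid $H$ has different labels at its ends. Lemma 1(b) yields a new red–blue bisector. This happens at most $n^2$ times.

Next, for each $h\in H$, we grow a set $K_h$ of hyperplanes inside $h$, also initially empty. Suppose that two sample crossings have the same sign vector with respect to $K_h$ but different values of $\phi_h$. Lemma 1, applied to $\phi_h$ inside $h$, finds a hyperplane $\{z_l=z_i\}$ that separates them. It is new, and we add it to $K_h$. After at most $n$ additions, the sign vector determines $\phi_h$ on all sample crossings.

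Store the sign vectors on which $\phi_h=1$. There are at most $n^{k-1}$, since each cell with $\phi_h=1$ has a single sign vector. Define $\hat f$ by the right side of (5), replacing $\phi_h$ by membership in the stored list.

This classifier agrees with $f(x^+)$ on the sample. Its description has $\Lambda=n^{k+2}\mathrm{poly}(d,b,L)$ bits, whatever the sample size. Occam's razor [4], which is a union bound over all such descriptions, shows that $O((\Lambda+\log(1/\delta))/\varepsilon)$ samples suffice. ∎

## 5 Complexity Analysis

The cost of reconstruction is dominated by the number of trials in Algorithm 1. We now show that the exponents in Theorem 4 have the right order. The bounds hold even for an attacker who knows the centers and has unlimited computing time. An attacker outputs at most $n$ points, and *locates* a record if one of them is within $\sigma/2$ of it.

**Theorem 6.** *Fix $0<\sigma\le1/4$ and $0<\Delta\le1/200$. Let $n\to\infty$ with $C\Delta^{-2}\ln n\le d\le\sqrt n$, in the model of Section 4.1.*

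*(a) For $k=4d+1$, there are centers, colors and a designated record with the following properties. The classifier has margin $\Delta$ within radius $1$ with probability $1-o(1)$. Any attacker making at most $n^{c/(\sigma\Delta)^2}$ queries locates the designated record with probability $o(1)$. If $d\le c(\sigma\Delta)^{-2}\ln n$, this holds for any number of queries.*

*(b) For each fixed odd $k\ge3$, there are centers and colors such that any attacker making at most $n^{ck/\sigma^2}$ queries locates a blue record with probability $o(1)$.*

The range of $d$ in the last sentence of (a) is nonempty when $\sigma$ is below an absolute constant.

**Proof.** Both constructions have exactly $m\le2d+1$ blue records, so $B$ is the lowest blue score.

Draw the red centers from $N(0,(1/16+4\Delta)I/d)$. With probability $1-o(1)$ they all have norm at most $1/2$. Before rounding, the red records have law $N(0,r^2I/d)$, where $r^2=1/16+4\Delta+\sigma^2$. Since $d\ge C\Delta^{-2}\ln n$, with probability $1-o(1)$ every $|p_l|^2/2$ is within $\Delta/4$ of its mean before rounding.

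Put $a=\frac1{12}\sqrt{\ln n/d}$. In any fixed direction, a red record has projection at least $r\sqrt{\ln n/(8d)}$ with probability at least $n^{-1/8}$. By the Vapnik–Chervonenkis theorem [21], with probability $1-o(1)$ the empirical frequencies of all halfspaces are within $O(\sqrt{d\ln n/n})=o(n^{-1/8})$ of their probabilities. So in every direction at least $m$ red records have projection at least $a$, also after rounding. Hence
$$R(x)\ge a|x|-r^2/2-\Delta/4\qquad\text{for all }x.\tag{6}$$
By averaging, fix red centers for which these events have probability $1-o(1)$ over the noise.

(a) Let $e$ be a unit vector. Place $d$ blue centers at $e/4$, another $d$ at $-e/4$, and the center of the designated blue record $p_*$ at $0$. Let $B'$ be the lowest score among the first $2d$ blue records. With probability $1-o(1)$ their mean has norm at most $a/2$. A minimum is at most an average, so
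$$B'(x)\le a|x|/2-1/32-\sigma^2/2+\Delta/4.\tag{7}$$

The bounds on the norms give $B(0)-R(0)\ge3\Delta/2$. With probability $1-o(1)$, a record centered at $-e/4$ has inner product at most $-1/4+\Delta/4$ with $e$. Together with (6), this gives $R(e)-B(e)\ge1/4-3\Delta$. The margin is therefore at least $\Delta$.

Define a reference oracle that always ranks $p_*$ first. It is independent of $p_*$. Its answer agrees with $f(x)$ unless $B'(x)\ge R(x)$ and $z_*(x)\le B'(x)$. By (6) and (7), these two inequalities imply
$$|x|\le5\Delta/a\qquad\text{and}\qquad\langle x,p_*\rangle\le3\Delta-1/32\le-1/64.\tag{8}$$

For a fixed $x$ of this norm, $\langle x,\xi_*\rangle$ is a centered Gaussian with standard deviation at most $60\sigma\Delta/\sqrt{\ln n}$. Rounding contributes $o(1)$. So (8) has probability at most $n^{-2c/(\sigma\Delta)^2}$ for small $c$. If $d\le c(\sigma\Delta)^{-2}\ln n$ and $|p_*|\le2\sigma$, then (8) fails for every $x$, by the Cauchy–Schwarz inequality.

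Run the attacker against the reference oracle. Its queries and output are independent of $p_*$. In either case above, with probability $1-o(1)$ no query satisfies (8), and the real run is identical. Finally, any fixed ball of radius $\sigma/2$ contains $p_*$ with probability $e^{-\Omega(d)}=o(1/n)$.

(b) Place the blue centers at $\pm e/2$, with at least $\lfloor m/2\rfloor\ge k/5$ at each. Every blue record has $|p_l|^2/2>r^2/2+\Delta/4$. By (6), a blue answer at $x$ requires $\langle x,p_l\rangle>a|x|$ for all blue $l$.

At least $k/5$ blue centers have $\langle x,\mu_l\rangle\le0$. Each of the corresponding records then needs $\langle x,\xi_l\rangle>a|x|/2$. For fixed $x$ these events are independent, and each has probability at most $e^{-a^2d/(8\sigma^2)}$. They all occur with probability at most $n^{-2ck/\sigma^2}$. Conclude as in (a), with the reference oracle that always answers red. ∎

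## 6 Related Work

Protocols for private kNN classification include those of Kantarcioglu and Clifton [11], Shaneck, Kim and Kumar [18], and Samanthula, Elmehdwi and Jiang [17]. The observation that a securely computed output may itself violate privacy is not new. Kantarcioglu, Jin and Clifton [12] raised it for classifiers, and Dinur and Nissim [7] proved reconstruction theorems for noisy sums.

The closest attack is due to Li, Shin and Paxson [15]. They recover records from kNN predictions by learning distances and triangulating. Their attacker inserts data as well as making queries. Ours only makes queries, so certifying or freezing the database does not prevent it.

Other attacks use richer observations. Dickerson, Eppstein and Goodrich [6] clone planar Voronoi diagrams from answers that identify the nearest site. Kornaropoulos, Papamanthou and Tamassia [13] reconstruct one-dimensional data from neighbor identifiers. Black and So [3] study an oracle that returns the nearest point itself. Gao, Garg, Mahmoody and Vasudevan [8] compare a nearest neighbor model before and after a deletion.

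Locating hyperplanes by binary search is a standard method in learning and model extraction [2, 5, 16, 20]. Kwek and Pitt [14] learn intersections of halfspaces with membership queries. A 1-NN classifier with a single blue record is such an intersection, whereas Theorem 5 allows both classes to be nonconvex. Recovering sites from a Voronoi diagram by linear constraints goes back to Ash and Bolker [1] and Hartvigsen [10]. Algorithm 2 adapts that idea to an unordered collection of red–blue bisectors. The fact that each random point in high dimension can be separated from all the rest is also well known [9].

The main new ingredient is Theorem 1. For any $k$, every exposed red–blue pair decides a part of the boundary that is large enough to be found by sampling.

## 7 Conclusion

Hiding identifiers, distances and vote counts does not by itself protect a kNN database. For two classes of perturbed records, with constant noise and margin and with dimension between a large multiple of $\log n$ and $n-2$, polynomially many majority labels reveal every record exactly. Increasing $k$ does not prevent this. In this setting a protocol must restrict the queries or alter the answers.

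Our results are asymptotic, and the constants in the exponents are large. The queries carry more bits than the records and may lie outside the unit ball. It remains to determine how much can be recovered when queries are confined to the range and precision of the data, and to extend the results to more than two classes.
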